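# Exact Large Margin Classification on a Moving Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online algorithms ALMA and NORMA track a moving target by solving a large margin problem approximately. We ask what happens if the problem is solved exactly at every trial, using the last $L$ examples. For data separable with margin $\gamma$, we show that the maximum margin classifier makes in the worst case
$$\min\left\{L,\ \exp\left(\frac{\pi}{2\gamma^2}-\frac{\pi}{\sqrt2\,\gamma}\right)\right\}$$
mistakes per $L$ trials, up to a factor polynomial in $1/\gamma$. We obtain equally tight bounds for every soft margin parameter, and none removes the exponential. With the best tuning, the same exponential is the cost of a unit of slow target movement, for which ALMA and NORMA pay at most $2/\gamma^2$. The lower bound holds in dimension polynomial in $1/\gamma$. Exact solutions regain a polynomial cost if old examples are discounted, or if the window lengths take a vote.

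## 1 Introduction

Suppose we have labelled points in the Euclidean unit ball that a hyperplane separates with margin $\gamma$. The standard batch method is the support vector machine (SVM), which maximises the margin or, more generally, minimises a regularised hinge loss. In the online problem the points arrive one by one, each label must be predicted before it is seen, and the separating hyperplane may move.

Kivinen, Smola and Williamson [8] analysed two algorithms for this problem. One is a version of Gentile's ALMA [5], which approximates the maximum margin classifier. The other, NORMA, takes one gradient step on the regularised risk at each trial. If the target moves at most $\delta$ per trial, both can be tuned to err on at most a fraction $2\delta/\gamma^2$ of a long sequence. Both look like cheap substitutes for an obvious ideal, which is to keep the $L$ most recent examples and solve the SVM problem on them. This suggests a question: *how many mistakes does the exact solution make?*

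Two known facts point to an answer of about $1/\gamma^2$ per $L$ trials. If no example is ever discarded, the maximum margin classifier makes at most $1/\gamma^2$ mistakes on a fixed target [10]. If the examples are independent and identically distributed, a leave-one-out argument bounds its error probability by $1/((L+1)\gamma^2)$ [13].

Windows are also an established way to handle drift. Klinkenberg and Joachims [9] use them with SVMs, and Cauwenberghs and Poggio [1] show how to maintain the exact solution as examples come and go. The analyses of windows by Helmbold and Long [7], Mohri and Muñoz Medina [11] and Hanneke et al. [6] assume random examples. In the worst-case setting, budget Perceptrons discard examples safely by first shrinking them [3] or by choosing them at random [2]. We know of no published worst-case mistake bound for the SVM on a window.

In this paper we determine that bound up to a factor polynomial in $1/\gamma$, for every window length and every regularisation parameter. It is exponential in $1/\gamma^2$. In particular, with a fixed target, no noise and an exponentially long window, the maximum margin classifier can err on every second trial forever. In the worst case the exact method therefore tolerates only exponentially slow targets, while its two approximations tolerate speeds of order $\gamma^2$.

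Both halves of the proof use Fourier analysis in time. The closest earlier technique that we know is that of Forster et al. [4], who showed that $m$ threshold functions can be embedded in halfspaces with optimal margin $(1+o(1))\pi/(2\ln m)$. Our construction likewise uses the harmonics of a step function. Their result corresponds to an exponent of order $1/\gamma$. To reach $1/\gamma^2$ we detune each harmonic slightly, so that the two ends of the window almost cancel.

Section 2 fixes the model and Section 3 the algorithms. Section 4 contains the matching bounds. Section 5 shows that forgetting gradually avoids the exponential.

## 2 Basic Setting

At trial $t=1,2,\ldots$ an algorithm holds a hypothesis $w_t\in\mathbb R^n$ and meets an example $(x_t,y_t)$ with $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$. All norms are Euclidean. Only the products $z_t=y_tx_t$ matter, so we call these the examples. As in [8], there is no offset term, and a *mistake* is a trial with $w_t\cdot z_t\le0$. The *hinge loss* on example $s$ is $\ell_s(w)=\max\{0,1-w\cdot z_s\}$.

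A set of examples is *separable with margin* $\gamma$ if some $u$ with $\|u\|\le1$ has $u\cdot z\ge\gamma$ for all of them. A sequence has a *target of speed* $\delta$ if there are vectors $u_t$ with
$$\|u_t\|\le1,\qquad u_t\cdot z_t\ge\gamma,\qquad\|u_{t+1}-u_t\|\le\delta .$$
Let $\mathrm{Mist}_T(A)$ be the number of mistakes of algorithm $A$ in the first $T$ trials. We write $\mathrm{Rate}_\delta(A)$ for the supremum of $\limsup_{T\to\infty}\mathrm{Mist}_T(A)/T$ over all such sequences, in all dimensions.

Throughout, we put
$$b=\frac1{\gamma^2},\qquad\Lambda=\frac\pi2\left(b-\sqrt{2b}\right).$$
We assume that $b$ exceeds a sufficiently large absolute constant. The constants $c$, $c_1$ and those hidden in $O(\cdot)$ are absolute, and we make no attempt to optimise them.

## 3 The Algorithms

NORMA multiplies its hypothesis by a fixed decay factor at each trial, and adds a multiple of $z_t$ if the margin was too small. ALMA replaces the decay by a projection onto a ball. Take $p=2$, $B=X=1$, $K=\rho=0$, $\mu=\gamma$, $D=D_1=\delta T$ and $D_2=\delta^2T$ in Theorems 1 and 3 of [8]. These give tunings under which each algorithm makes at most $(1+2\delta T)/\gamma^2$ mistakes on a target of speed $\delta$. We use this fact only for comparison.

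Our subject is the algorithm $\mathrm{SVM}(L,C)$, with window length $L$ and soft margin parameter $0<C\le\infty$. Its window is $W_t=\{s\ge1: t-L\le s<t\}$, and its hypothesis is
$$w_t=\arg\min_w\ \frac12\|w\|^2+C\sum_{s\in W_t}\ell_s(w).\tag{1}$$
Thus $w_t$ minimises NORMA's regularised risk, with weight decay parameter $1/(CL)$, averaged over a full window. With the convention $\infty\cdot0=0$, the case $C=\infty$ is the maximum margin classifier. Every window in our proofs is separable, so this case is always well defined.

We use the usual optimality conditions. A vector $w$ solves (1) if and only if there are real coefficients $\alpha_s$, $s\in W_t$, with
$$w=\sum_s\alpha_sz_s,\qquad0\le\alpha_s\le C,\qquad\alpha_s(1-w\cdot z_s)=C\ell_s(w).\tag{2}$$
For any other vector $w'$ we have $\alpha_s(1-w'\cdot z_s)\le C\ell_s(w')$.

## 4 Worst-Case Mistake Bounds

When examples are only added, the optimal value of (1) is a measure of progress, because each mistake raises it [10,12]. On a window, the next deletion can undo the rise. It is therefore not obvious that the number of mistakes per window has any bound independent of $L$. We begin by proving one.

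**Theorem 1.** *Suppose that the examples $z_s$ with $\tau-L\le s<\tau+L$ are separable with margin $\gamma$. Then $\mathrm{SVM}(L,C)$ makes $O\big(b^9(1+1/C)e^\Lambda\big)$ mistakes in the trials $\tau,\ldots,\tau+L-1$.*

To prove this we cut each window at $\tau$. As time passes, the old part only shrinks and the new part only grows. The first lemma records what this implies for the hypotheses.

**Lemma 1.** *Suppose there are $M\ge1$ mistakes in the setting of Theorem 1. Then there are integers $m\ge M/((b+1)(1+b^2/C))$ and $1\le V\le b+1$, and for $1\le i\le m$ vectors $v_i,d_i,p_i$ and numbers $\phi_i$, such that*
$$\|v_i\|^2\le\min\{V,b\},\qquad\|d_i\|\le b+1-V,\qquad\|p_i\|\le1,\qquad|\phi_i|\le b,$$
*and for all $i<j$,*
$$p_i\cdot(v_j-v_i)\ge1-1/b,\tag{3}$$
$$\|v_j-v_i\|^2\le(v_j-v_i)\cdot(d_i+d_j)+2(\phi_j-\phi_i).\tag{4}$$

*Proof.* Scale the separator so that $\|u\|^2\le b$ and $u\cdot z_s\ge1$. Fix coefficients (2) for each $w_t$, and let $\mu_t$ be their sum. Then
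$$\mu_t=\|w_t\|^2+C\sum_{s\in W_t}\ell_s(w_t)\qquad\text{and}\qquad u\cdot w_t\ge\mu_t .$$
Hence $\|w_t-u\|^2\le b-\mu_t$. In particular $\mu_t\le b$, so at most $b^2/C$ examples in $W_t$ have $\ell_s(w_t)>1/b$.

At least $M/(b+1)$ of the mistakes share one value $V$ of $\lfloor b-\mu_t\rfloor+1$. Go through these from last to first. Keep each trial $t$ that has not been discarded, and discard the earlier ones $s$ with $\ell_s(w_t)>1/b$. This leaves trials $t_1<\cdots<t_m$ with $m$ as claimed. Put $v_i=w_{t_i}-u$ and $p_i=z_{t_i}$. Then (3) holds, because $w_{t_i}\cdot p_i\le0$ and $w_{t_j}\cdot p_i\ge1-1/b$.

Split the expansion (2) as $w_{t_i}=w_i^{\rm old}+w_i^{\rm new}$, according to whether $s<\tau$ or $s\ge\tau$. Split the loss term of (1) at $w_{t_i}$ in the same way, as $\ell_i^{\rm old}+\ell_i^{\rm new}$. For $i<j$, the new part of $W_{t_i}$ is contained in that of $W_{t_j}$, and the reverse holds for the old parts. So (2) and the inequality following it give
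$$w_i^{\rm new}\cdot(v_j-v_i)\ge\ell_i^{\rm new}-\ell_j^{\rm new},\qquad w_j^{\rm old}\cdot(v_i-v_j)\ge\ell_j^{\rm old}-\ell_i^{\rm old}.$$
Put $d_i=w_i^{\rm new}-w_i^{\rm old}$ and $\phi_i=\ell_i^{\rm new}-\ell_i^{\rm old}$. Both $\|d_i\|$ and $|\phi_i|$ are at most $\mu_{t_i}\le b+1-V$. Adding the two inequalities and substituting $2(w_i^{\rm new}-w_j^{\rm old})=v_i-v_j+d_i+d_j$ gives (4). ∎

We shall sum (4) over all pairs, with weight $K_{j-i}$. The next lemma supplies the weights. For a frequency $\omega$ we write $\varpi=|2\sin(\omega/2)|$.

**Lemma 2.** *Let $g_0\ge1$ and $H>0$, and define $G$ by $G+2\ln G=H+g_0+2\ln g_0$. There are $K_1,K_2,\ldots\ge0$ with $\sum_kkK_k\le(g_0+1)b^3e^H$ such that the functions*
$$P(\omega)=\sum_kK_k(1-\cos k\omega),\qquad Q(\omega)=\sum_kK_k\sin k\omega$$
*satisfy, for all $\omega$,*
$$\frac{\pi^2}4\left(2P-Q^2\right)\ge(1-b^{-2})\,G^2\,\mathbf 1[\varpi\ge b^{-2}]-(g_0+2)^2 .$$

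*Proof.* Define $g(s)$ on $[0,H]$ by $g+2\ln g=s+g_0+2\ln g_0$. Then $g'=g/(g+2)\in(0,1)$, and therefore
$$2\int_0^sg=(g(s)+2)^2-(g_0+2)^2 .$$
Let $\epsilon(s)=b^{-3}e^{s-H}$, and let $\rho(s)\in(0,1)$ solve $(1-\rho)/\sqrt\rho=\epsilon$. Since $|1-\rho e^{\mathrm i\omega}|^2=\rho(\epsilon^2+\varpi^2)$, summing geometric series gives
$$\sum_kk\rho^k=\frac1{\epsilon^2},\qquad\sum_k\rho^k\sin k\omega=\frac{\sin\omega}{\epsilon^2+\varpi^2},\qquad\sum_k\rho^k(1-\cos k\omega)=\frac{1+\rho}{2\sqrt\rho}\cdot\frac{\varpi^2}{\epsilon(\epsilon^2+\varpi^2)} .$$
With $c_0=4/\pi^2$, take $K_k=c_0\int_0^Hg\,\epsilon\,\rho^k\,ds$. The bound on $\sum_kkK_k$ follows from $g(s)\le g_0+s$.

If $\varpi=0$, then $P=Q=0$ and the claim holds. Otherwise write $\varpi=\epsilon(x)$ with $x\in\mathbb R$. Using $|\sin\omega|\le\varpi$ and $1+\rho\ge2\sqrt\rho$, we obtain
$$|Q|\le c_0\int_0^H\frac{g(s)\,ds}{2\cosh(s-x)},\qquad P\ge c_0\int_0^H\frac{g(s)\,ds}{1+e^{2(s-x)}} .$$
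Let $\bar x$ be the point of $[0,H]$ nearest to $x$, and let $\bar g=g(\bar x)$. From $g(s)\le\bar g+\max\{0,s-x\}$ we get $|Q|\le c_0(\pi\bar g/2+1)$, so $Q^2\le c_0(\bar g+1)^2$. Also,
$$\frac{2P}{c_0}\ge2\int_0^{\bar x}g(s)\big(1-e^{2(s-x)}\big)ds\ge(\bar g+2)^2-(g_0+2)^2-\bar g\ge(\bar g+1)^2-(g_0+2)^2 .$$
This proves the claim when $\varpi<b^{-2}$. When $\varpi\ge b^{-2}$ we have $x\ge H+\ln b$. Then $\bar g=G$ and $|Q|\le c_0G/b$, which gives the remaining case. ∎

*Proof of Theorem 1.* By Lemma 1 it suffices to show $m=O(b^6e^\Lambda)$, so assume $m\ge b^5$. Extend the sequences of that lemma with period $m$, and write $\langle\cdot\rangle$ for the average over $i=1,\ldots,m$. Expand $v_i$ in a discrete Fourier series, and let $\nu(\omega)$ be the squared norm of the coefficient at frequency $\omega$. Parseval's identity gives $\sum_\omega\nu(\omega)\le\min\{V,b\}$. For each $k\ge1$, the pair $(i,i+k)$ satisfies (3) and (4) for all but at most $k$ values of $i$. For those values we use the norm bounds of Lemma 1.

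We first show that the mistakes put energy into high frequencies. From (3),
$$\langle p_i\cdot(v_{i+k}-v_i)\rangle\ge1-1/b-3\sqrt b\,k/m .$$
Average this over $k\ge1$ with the weights $b^{-1}(1-1/b)^{k-1}$, under which $k$ has mean $b$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\sum_\omega\frac{\varpi^2}{b^{-2}+(1-1/b)\varpi^2}\,\nu(\omega)\ge1-O(1/b).$$
The fraction never exceeds $(1-1/b)^{-1}$, and it is at most $b^{-2}$ when $\varpi<b^{-2}$. Hence
$$\sum_{\varpi\ge b^{-2}}\nu(\omega)\ge1-O(1/b).\tag{5}$$

Next we average (4). The terms $\phi_i$ cancel, leaving
$$\langle\|v_{i+k}-v_i\|^2\rangle\le\langle d_i\cdot(v_{i+k}-v_{i-k})\rangle+12b^{3/2}k/m .$$
Take the weights of Lemma 2 with $e^H=m/b^4$ and a value $g_0=O(\sqrt b)$ chosen below. Multiplying by $K_k$ and summing over $k$ gives
$$2\sum_\omega P\nu\le2(b+1-V)\Big(\sum_\omega Q^2\nu\Big)^{1/2}+O(b)\le(b+1-V)^2+\sum_\omega Q^2\nu+O(b).$$
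By Lemma 2 and (5),
$$(1-O(1/b))\,G^2\le\frac{\pi^2}4(b+1-V)^2+(g_0+2)^2V+O(b).$$

If $V\le2\sqrt b$, choose $g_0+2=\frac\pi2\sqrt{2b}$. The right-hand side is then $\pi^2b^2/4+O(b)$, so $G\le\pi b/2+O(1)$. If $V>2\sqrt b$, choose $g_0=1$, which gives $G\le\frac\pi2(b-2\sqrt b)+O(1)$. In both cases
$$H\le G-g_0+2\ln G\le\Lambda+2\ln b+O(1),$$
and so $m=b^4e^H=O(b^6e^\Lambda)$. ∎

We now show that both terms of $\Lambda$ are right, and so is the dependence on $C$.

**Theorem 2.** *For every $L\ge1$ and $0<C\le\infty$ there is an infinite sequence in dimension $O(b^7)$, separable with margin $\gamma$, with the following property. In any $L$ consecutive trials after the first $L$, the algorithm $\mathrm{SVM}(L,C)$ makes at least*
$$b^{-c}\min\{L,\ (1+1/C)e^\Lambda\}$$
*mistakes. If $C=\infty$ and $4\le L\le b^{-c}e^\Lambda$, it makes at least $\lfloor L/2\rfloor$.*

The sequence alternates between *anchors* and *probes*. Just before a new probe arrives, the oldest and newest anchors are the only support vectors. They are nearly opposite, so a small component of their sum has a large effect on the hypothesis, and the probe points against that component. The difficulty is to keep all the intermediate anchors from becoming support vectors. Inequality (7) below is what achieves this.

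**Lemma 3.** *There is a constant $c_1$ such that for every integer $1\le N\le b^{-c_1}e^\Lambda$ there is a random frequency $\omega$ for which $f(j)=\mathbb E\cos\omega j$ satisfies*
$$\frac{1+f(N)}2\le\frac1{b\sqrt{2b}}+O(b^{-2}),\tag{6}$$
$$\frac{f(j)+f(N-j)}2-\frac{1+f(N)}2\ge\frac1{b^2}\left(1+\sqrt{\frac2b}+\frac{\ln b}b\right)\qquad(j=1,\ldots,N-1).\tag{7}$$

*Proof.* Let $J\ge1$ be a constant to be fixed later. Put $R=b^{-J-1}e^\Lambda$ and $c_1=J+3$, so that $N\le R/b^2$. Define $h$ on $[0,\ln R]$ by
$$h(0)=\frac\pi2\sqrt{2b},\qquad h'=1+J/h .$$
For large $b$ we have $h\ge\max\{2,J\}$ and $1\le h'\le2$. Since $h(s)\ge h(0)+s$, the end value $h_1=h(\ln R)$ satisfies
$$b\le h_1\le h(0)+\ln R+J\ln b\le\pi b/2 .$$
Until $J$ is fixed, the hidden constants do not depend on it, provided $b$ is large in terms of $J$.

Let $\psi(x)=\pi/(2h(\ln x))$. In this proof $r$ ranges over the odd integers in $[1,R]$. Choose $r$ with probability $2/(rZ)$, where $Z=\sum_r2/r=\ln R+O(1)$, and set
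$$\omega=\frac{r\pi-2\psi(r)}N .$$
Writing $\psi$ for $\psi(r)$, we have
$$\frac{\cos\omega j+\cos\omega(N-j)}2=\sin\psi\,\sin(\omega j+\psi).\tag{8}$$

For $1\le x\le R$ put $h_0=h(\ln x)$. Compare the following sum with an integral, and use $ds/h^2=dh/(h(h+J))\le(h^{-2}-Jh^{-3}/2)\,dh$. This gives
$$\sum_{r\ge x}\frac2r\psi^2\le\frac{\pi^2}4\left(\frac1{h_0}-\frac1{h_1}-\frac J{4h_0^2}+\frac J{4h_1^2}\right)+O(h_0^{-2}).\tag{9}$$
By (8) with $j=0$, the left-hand side of (6) is $\mathbb E\sin^2\psi$. So (6) follows from (9) with $x=1$.

For (7) we may assume $j\le N/2$. Put $x=N/j\in[2,N]$ and $\theta=\pi/x$, so that $\omega j=r\theta-2\psi/x$. The left-hand side of (7) is $Z^{-1}\sum_r(2/r)T_r$, where $T_r=\sin\psi\,(\sin(\omega j+\psi)-\sin\psi)$. Taylor expansion gives
$$T_r=\begin{cases}\psi\sin r\theta+O(\psi^2r/x),&r<x,\\ \psi\sin r\theta-\psi^2+(1-2/x)\psi^2\cos r\theta+O(\psi^3),&r\ge x.\end{cases}\tag{10}$$
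The first line uses $\sin(a+\psi)-\sin\psi=\sin a+O(\psi|a|)$.

We need two elementary facts. First, $h_0/h(s)\le1+|s-\ln x|$, since $h\ge2$ and $h'\le2$. Second, any sum of $e^{\mathrm ir\theta}$ over consecutive odd integers has modulus at most $1/\sin\theta\le x/2$. Each of the sums
$$\sum_{r<x}\frac{\psi^2}x,\qquad\sum_{r\ge x}\frac{\psi^2\cos r\theta}r,\qquad\sum_{r\ge x}\frac{\psi^3}r$$
is then $O(h_0^{-2})$. For the first sum, use the first fact and $\sum_{r<x}(1+\ln(x/r))^2=O(x)$. For the second, use the second fact and partial summation, as $\psi^2/r$ is decreasing. For the third, compare with an integral and use $h'\ge1$.

For the main term of (10), let $S(y)=\sum_{r\le y}(2/r)\sin r\theta$. This is a partial sum of the Fourier series of a square wave, whose full sum is $\pi/2$. We have $S(y)=O(y/x)$ for $y<x$. The second fact gives $S(y)=\pi/2+O(x/y)$ for $y\ge x$. Therefore
$$\begin{aligned}\sum_r\frac2r\psi\sin r\theta&=\psi(R)S(R)-\int_1^R\psi'(y)S(y)\,dy\\&=\frac\pi2\psi(x)+O\Big(\frac xR\Big)+O\Big(\int_0^{\ln R}\frac{e^{-|s-\ln x|}}{h(s)^2}\,ds\Big)=\frac{\pi^2}{4h_0}+O(h_0^{-2}).\end{aligned}$$
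The last step uses $x/R\le b^{-2}$ and the first fact. Combining these estimates with (9) gives
$$\sum_r\frac2rT_r\ge\frac{\pi^2}{4h_1}\left(1-\frac J{4h_1}\right)+\frac{\pi^2J}{16h_0^2}-O(h_0^{-2}).$$

Now fix $J$ so large that the last two terms have a nonnegative sum. Since $Z\le\Lambda-2\ln b+O(1)$ and $b\le h_1\le\pi b/2$, the left-hand side of (7) is at least
$$\frac1{b^2}\left(1+\sqrt{\frac2b}+\frac4\pi\cdot\frac{\ln b}b-O(1/b)\right).$$
As $4/\pi>1$, this proves (7). ∎

**Lemma 4.** *For $N$ as in Lemma 3, there are vectors $a_k,p_k$ ($k\in\mathbb Z$) in the unit ball of dimension $O(b^7)$, all with first coordinate at least $\gamma$, and a number $0<\alpha\le b$, such that $\bar w_k=\alpha(a_k+a_{k-N})$ satisfies*
$$\bar w_k\cdot a_k=\bar w_k\cdot a_{k-N}=1,\qquad\bar w_k\cdot a_{k-j}\ge1\quad(0<j<N),$$
$$\bar w_k\cdot p_k<-1/b,\qquad\bar w_k\cdot p_{k-j}\ge1\quad(1\le j\le N+1).$$

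*Proof.* Draw $n_0$ independent copies $\omega_i$ of the frequency of Lemma 3, and let
$$q_k=n_0^{-1/2}(\cos\omega_ik,\ \sin\omega_ik)_{i=1}^{n_0}.$$
These are unit vectors, and $q_k\cdot q_{k-j}$ depends only on $|j|$. By Hoeffding's inequality and a union bound, some draw with $n_0=O(b^6\ln(2N+2))=O(b^7)$ has $|q_k\cdot q_{k-j}-f(j)|\le b^{-3}$ for all $|j|\le2N+1$.

Construct unit vectors $\xi_k$ in the same way from a frequency that is uniform on the odd multiples of $\pi/(2N)$ in $(0,2\pi)$. Up to an error of $b^{-3}$, the product $\xi_k\cdot\xi_{k-j}$ is $-1$ for $|j|=2N$ and $0$ for all other $0<|j|\le2N+1$. Hence $\eta_k=(\xi_k+\xi_{k-N})/\sqrt2$ satisfies
$$\|\eta_k\|^2=1+O(b^{-3}),\qquad\eta_k\cdot\eta_{k-j}\le O(b^{-3})\quad(1\le j\le N+1).$$

Let $\kappa=1-4/b$, and for $i=1,2$ let
$$\sigma_i=\frac1b\left(1+\frac1{\sqrt{2b}}+\frac{i\ln b}{8b}\right).$$
Define
$$a_k=(\gamma,\ \kappa q_k,\ \sqrt2\,\sigma_2\xi_k),\qquad p_k=(\sigma_1/\gamma,\ 0,\ -\kappa\eta_k).$$
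These lie in the unit ball and have first coordinate at least $\gamma$.

Let $\bar a_k=(a_k+a_{k-N})/2$. Its squared norm $\sigma_0$ does not depend on $k$, and by (6),
$$\frac1b\le\sigma_0\le\frac1b\left(1+\frac1{\sqrt{2b}}\right)+O(b^{-2}).$$
Since $\|a_k\|=\|a_{k-N}\|$, we have $\bar a_k\cdot a_k=\bar a_k\cdot a_{k-N}=\sigma_0$. For $0<j<N$, (7) gives
$$\bar a_k\cdot a_{k-j}-\sigma_0\ge\frac{\kappa^2}{b^2}\left(1+\sqrt{\frac2b}+\frac{\ln b}b\right)-\sigma_2^2-O(b^{-3})\ge\frac{\ln b}{2b^3}-O(b^{-3})\ge0 .$$
For $1\le j\le N+1$ we have $\bar a_k\cdot p_{k-j}\ge\sigma_1-O(b^{-3})\ge\sigma_0$. Finally,
$$\bar a_k\cdot p_k=\sigma_1-\kappa\sigma_2\|\eta_k\|^2=-\frac{\ln b}{8b^2}+O(b^{-2})<-\frac{\sigma_0}b .$$
Take $\alpha=1/(2\sigma_0)$. ∎

*Proof of Theorem 2.* Put $n_a=1+\lfloor b/C\rfloor$ and $n_p=1+\lfloor1/(bC)\rfloor$. Suppose first that $L\ge2(n_a+n_p)$, and apply Lemma 4 with
$$N+1=\min\left\{\left\lfloor\frac L{n_a+n_p}\right\rfloor,\ \lfloor b^{-c_1}e^\Lambda\rfloor+1\right\}.$$
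Choose integers $L_k\ge n_a+n_p$ that have period $N+1$ in $k$ and sum to $L$ over a period. The sequence consists of blocks $k=0,1,\ldots$, where block $k$ holds $L_k-n_p$ copies of $a_k$ followed by $n_p$ copies of $p_k$. The first coordinate vector separates it with margin $\gamma$.

Let $k\ge N+1$, and suppose that $i<n_p$ copies of $p_k$ have been seen and another is due. The window consists of copies of $p_{k-N-1}$, the blocks $k-N,\ldots,k-1$, all copies of $a_k$, and $i$ copies of $p_k$.

Without these last $i$ examples, $\bar w_k$ satisfies (2). Indeed, we can give the coefficient $\alpha/n_a\le C$ to $n_a$ copies each of $a_k$ and $a_{k-N}$, and zero to all other examples. Restoring the $i$ examples adds an $iC$-Lipschitz convex function to a 1-strongly convex objective. This moves the minimiser by at most $iC\le1/b$. Hence $w_t\cdot p_k<0$.

So any $L$ consecutive trials after the first $L$ contain at least $(N+1)n_p$ mistakes. The first claim follows from $n_a+n_p\le(b^2+2)n_p$ and $n_p\ge(1+1/C)/(2b)$. The second follows because $n_a=n_p=1$ when $C=\infty$.

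It remains to treat $L<2(n_a+n_p)\le4+4b/C$. If $L\le b-1$, cycle through the examples $(\gamma,\sqrt{1-\gamma^2}\,s_i)$, where $s_0,\ldots,s_L$ are unit vectors with pairwise inner products $-1/L$. Each example has a nonpositive inner product with all those in its window. By (2), every trial is a mistake.

If instead $L>b-1$, then $L/2\le L-4<4b/C$, so $CL<8b$. Let $z^\pm=(\gamma,\pm\sqrt{1-\gamma^2})$. Take a sequence of period $L$ in which $\lfloor L/40\rfloor$ examples per period are $z^-$ and the others are $z^+$. On a full window, (2) gives $w=\alpha^+z^++\alpha^-z^-$ with $\alpha^-\le CL/40\le b/5$.

Suppose that $w\cdot z^-=\alpha^--(1-2/b)\alpha^+$ is positive. Then $\alpha^+<5\alpha^-/4$, so some copy of $z^+$ has a coefficient below $C$, and therefore $w\cdot z^+\ge1$. This is impossible, because $w\cdot(z^++z^-)=2(\alpha^++\alpha^-)/b\le9/10$. Thus every $z^-$ after the first period is a mistake. ∎

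The window length must be chosen with the speed of the target in mind. Theorems 1 and 2 tell us what the best choice achieves.

**Theorem 3.** *For all $\delta>0$,*
$$b^{-c}\min\{1,\delta e^\Lambda\}\ \le\ \inf_{L,C}\mathrm{Rate}_\delta(\mathrm{SVM}(L,C))\ \le\ b^c\min\{1,\delta e^\Lambda\}.$$

*Proof.* For $L<\pi/\delta$, the lower bound follows from Theorem 2. For $L\ge\pi/\delta$, take $z_t=u_t=(\cos(\pi t/L),\sin(\pi t/L))$, which has speed at most $\delta$. A full window spans an arc shorter than a half circle. By (2), symmetry and uniqueness, $w_t$ is a nonnegative multiple of the midpoint of that arc. The midpoint makes an angle $(L+1)\pi/(2L)>\pi/2$ with $z_t$, so every trial after the first $L$ is a mistake.

For the upper bound we may assume $\delta e^\Lambda<1$, so that $\delta\le\gamma^3$. Take $C=\infty$ and $L=\lfloor\gamma^3/\delta\rfloor$. Then $u_\tau$ separates the examples within $L$ trials of $\tau$ with margin $\gamma-\gamma^3$. This change of margin changes $b$ and $\Lambda$ by $O(1)$. Theorem 1 now gives a rate of $O(b^9e^\Lambda/L)=O(b^{21/2}\delta e^\Lambda)$. ∎

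To interpret this, take $\delta=\gamma^{10}$. ALMA and NORMA then have mistake rate at most $2\gamma^8$. The constructions above show that the maximum margin classifier has worst-case rate at least $2/5$ for every window length. For $C\ge1$ the soft margin changes the bounds only by a polynomial factor, and a very small $C$ makes the bound per window larger.

## 5 Forgetting Gradually

The sequence of Theorem 2 is matched to the exact age at which an example is dropped. Some such match is necessary, since on any given sequence most window lengths do well. Exact minimisation also becomes safe if we weight the examples geometrically, as NORMA does implicitly.

Both statements rest on the familiar progress argument [10,12]. Suppose a 1-strongly convex function has a minimiser that errs on $z_t$. Adding $C\ell_t$ with $C\ge1$ then raises its minimum by at least
$$\min_{d\ge0}\left(\frac{d^2}2+\max\{0,1-d\}\right)=\frac12 .\tag{11}$$

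**Theorem 4.** *(i) Let $C\ge1$, and suppose that any $L$ consecutive examples are separable with margin $\gamma$. Then*
$$\sum_{l=0}^{L-1}\mathrm{Mist}_T(\mathrm{SVM}(l,C))\le\frac{T+L}{\gamma^2}.$$
*With $L=\lceil\gamma/(2\delta)\rceil$, the majority vote of these $L$ algorithms has $\mathrm{Rate}_\delta\le16\delta/\gamma^3$.*

*(ii) Let $0<\delta\le\gamma/6$. For a suitable $\beta\in(0,1)$, the algorithm whose hypothesis minimises*
$$\Phi_t(w)=\frac12\|w\|^2+\sum_{s<t}\beta^{t-1-s}\ell_s(w)$$
*has $\mathrm{Rate}_\delta=O\big(\delta\gamma^{-3}\ln(\gamma/\delta)\big)$.*

*Proof.* (i) Let $F_l$ be the sum over $t\in\mathbb Z$ of the optimal value of (1) on the index set $[t-l,t)\cap[1,T]$. Extending each interval to $[t-l,t]$ turns $F_l$ into $F_{l+1}$. No term decreases, so (11) gives
$$F_{l+1}-F_l\ge\tfrac12\,\mathrm{Mist}_T(\mathrm{SVM}(l,C)).$$
Now sum over $l$, using $F_0=0$ and $F_L\le(T+L)b/2$.

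For the stated $L$ and a target of speed $\delta$, any $L$ consecutive examples are separable with margin $\gamma/2$. The vote errs only if at least half of the voters err. Its rate is therefore at most $8b/L\le16\delta/\gamma^3$.

(ii) Put $k_0=\gamma/(2\delta)\ge3$, $\epsilon=2(\ln k_0)/k_0<1$ and $\beta=e^{-\epsilon}$. We have
$$\ell_{t-k}(2u_t/\gamma)\le\max\{0,k/k_0-1\}\le e^{\epsilon k/2}/k_0 .$$
Summing a geometric series gives $\min\Phi_t\le2b+3$. Since $\Phi_{t+1}\ge\beta(\Phi_t+\ell_t)$, the difference $\min\Phi_{t+1}-\beta\min\Phi_t$ is always nonnegative. By (11) it is at least $\beta/2$ at a mistake. Summing over $t$ bounds the rate by $2(1-\beta)(2b+3)/\beta=O(\epsilon b)$. ∎

Thus the exponential cost comes from solving exactly while also forgetting abruptly at a fixed age. Our lower bounds concern adversarial sequences and small margins, and they do not apply to rules that adapt the window length to the data, such as that of [9]. The worst case of those rules remains to be determined.
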